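# Limits of Constrained Monotonic Neural Networks: Replacing Bounded Activations by Rectifiers Doubles the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP with non-negative weights and monotonic activations is monotonic by construction. Sartor, Sinigaglia and Susto (2025) proved that three hidden layers of ReLU and its point reflection make such a network universal, matching the depth known for threshold activations. In this work, we show that this equivalence depends on exponential width. Below it, replacing bounded activations by rectifiers costs exactly a factor of two in depth, in the worst case.

The recursive majority of height $k$ on $d=m^k$ inputs is computed, with width less than $d$, by $k$ threshold layers or by $2k$ rectifier layers. For fixed $k$ and large $m$, we prove that $2k-1$ layers of convex or concave activations, of width up to $2^{m^{1/5}/5^k}$, have mean absolute error at least $1/2-m^{-1/5}$ under an explicit distribution. A constant predictor has error $1/2$. The weights may be arbitrarily large, and each neuron may have its own activation. The bound therefore covers non-positive weight constraints and activation switches. We also determine the exact depth required when bounded activations are allowed in only some layers.

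## 1 Introduction

Monotonic networks are used when a prediction must not decrease as an input increases. The simplest way to guarantee this is to keep all weights non-negative and all activations non-decreasing. With ReLU alone, such a network is convex, so classical constructions use bounded activations such as the threshold or the sigmoid (Daniels & Velikova, 2010; Mikulincer & Reichman, 2022).

Sartor et al. (2025) showed two ways to remove bounded activations. The first replaces each threshold by a ReLU followed by its point reflection $\mathrm{ReLU}'(t)=-\mathrm{ReLU}(-t)$. This keeps the width and doubles the depth, giving universality with six hidden layers. The second, their main theorem, reaches universality with three hidden layers and so avoids the doubling. On this basis they propose architectures with no bounded activation.

The aim of this work is to determine how far that improvement extends. Given a small monotone network with $k$ bounded layers, can a monotone rectifier network of moderate width imitate it with fewer than $2k$ layers? We prove that, in general, not even one layer can be saved. Our contributions are the following:

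1. We show that recursive majority of height $k$ needs $2k$ layers of convex or concave activations unless the width is exponential (Theorem 3.4 and Table 1).
2. We give the exact rule for mixed architectures. With $L$ hidden layers, of which $u$ suitably placed ones may use bounded activations, sub-exponential width suffices if and only if $L+u\ge 2k$ (Corollary 4.3).
3. We transfer the bound to non-positive weights and to both activation switches. In particular, a monotone threshold network with $\sqrt d+1$ neurons can require width $2^{\Omega(d^{1/10})}$ in the universal three-hidden-layer rectifier architecture (Corollaries 4.1 and 4.2).

| Weights | Activations | Hidden layers |
|---|---|---|
| unconstrained | ReLU | at most $k$ |
| non-negative | threshold, sigmoid or ReLU6 | exactly $k$ |
| non-negative | ReLU and ReLU′, freely arranged | exactly $2k$ |

*Table 1. Depth needed to approximate recursive majority of fixed height $k$ within $1/3$, with polynomial width. The doubling appears only when rectifiers and the sign constraint are combined.*

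ReLU is our main example, but the lower bound also holds for Leaky ReLU, PReLU, ELU, SELU, CELU, Softplus, LogSigmoid and the exponential. These are all the unbounded monotonic activations tabulated by Sartor et al. (2025).

## 2 Related work

Earlier results concern either the expressivity of monotone networks or the role of depth in circuits and networks.

### 2.1 Monotone networks

Daniels & Velikova (2010) proved universality with $d$ hidden layers of bounded activations. Mikulincer & Reichman (2022) reduced this to three threshold layers. They also showed that monotone threshold networks can be exponentially larger than unconstrained ones. Runje & Shankaranarayana (2023) place a convex, a concave and a bounded activation in each layer, and Sartor et al. (2025) showed that the bounded one is not needed for universality.

Hertrich & Loho (2024) and Bakaev et al. (2025) proved size and depth lower bounds for non-negative maxout and ReLU networks. Those networks compute only convex functions. Our lower bound holds for networks that mix convex and concave neurons, which are universal.

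### 2.2 Depth lower bounds

The closest results are those of Yao (1989) and Håstad & Goldmann (1991). They show that certain AND/OR formulas of depth $k$ need exponentially large monotone threshold circuits of smaller depth, in the latter work already at depth $k-1$. The threshold entry of Table 1 is a result of this kind, and we claim no novelty for it. AND/OR formulas cannot give the factor of two, since an AND of bits is one ReLU neuron and an OR is one ReLU′ neuron, up to a shift.

We take from these works the scheme of an induction over recursively defined accepted and rejected inputs, using independence between blocks. Chen, Oliveira & Servedio (2017) use a related scheme. The use of sunflowers in monotone lower bounds goes back to Razborov (1985). Our new step carries the induction across two real-valued layers for each level of the target.

For unconstrained ReLU networks, Safran (2026) proves an exponential hierarchy between adjacent depths on a domain of exponential radius. Krishnan & Mossel (2026) prove a depth–width trade-off for exact computation on Boolean inputs. The separation studied here is absent from that setting, where one ReLU layer can imitate one ReLU6 layer.

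## 3 Monotone MLP

We write "monotonic" for non-decreasing and order vectors coordinatewise. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$, and logarithms are in base two. A *monotone MLP* with $L$ hidden layers is a function

$$
h^{(0)}=z,\qquad h^{(\ell)}_v=\sigma^{(\ell)}_v\big(W^{(\ell)}_v h^{(\ell-1)}+b^{(\ell)}_v\big),\qquad F(z)=w^Th^{(L)}+b .
$$

The weights are non-negative, the biases are arbitrary, and each activation $\sigma^{(\ell)}_v:\mathbb R\to\mathbb R$ is monotonic. The *width* is the largest number of neurons in a hidden layer. The point reflection of $\sigma$ is $\sigma'(t)=-\sigma(-t)$; a prime never denotes a derivative.

Fix an integer $\kappa\ge1$, and write $\sigma[a,b]=\frac{\sigma(b)-\sigma(a)}{b-a}$.

**Definition 3.1.** A monotonic function $\sigma$ is *$\kappa$-convex* if $\sigma[a,b]\le\kappa\,\sigma[b,c]$ for all $a<b<c$. It is *one-sided* if $\sigma$ or $\sigma'$ is $\kappa$-convex.

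For $\kappa=1$, one-sided means convex or concave. The parameter is there to include ELU with $\alpha>1$, which needs $\kappa\ge\alpha$, and SELU, for which $\kappa=2$ suffices. Since $\sigma[a,c]$ is a weighted average of $\sigma[a,b]$ and $\sigma[b,c]$, a $\kappa$-convex function satisfies

$$
\sigma[a,b]\le\kappa\,\sigma[a,c],\qquad \sigma[a,c]\le\kappa\,\sigma[b,c]\qquad(a<b<c).\tag{1}
$$

An *architecture* labels each hidden layer as *one-sided*, if all its activations must be one-sided, or *unrestricted*, if they may be any monotonic functions.

**Definition 3.2.** Starting from the input, group the hidden layers into *stages*. If the first remaining layer is unrestricted, it forms a stage alone. If it is one-sided, it forms a stage with the next layer, whatever that layer's label. The *effective depth* is the number of complete stages.

At most one layer is left over, and it is one-sided. Thus $L$ unrestricted layers have effective depth $L$, while $L$ one-sided layers have effective depth $\lfloor L/2\rfloor$.

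### 3.1 Known simulation of bounded activations

Let $m=2n-1$. The *recursive majority* $M_k:\{0,1\}^{m^k}\to\{0,1\}$ is defined as follows. For height zero, $M_0(z)=z$. For $k\ge1$, split the input into $m$ *blocks* of length $m^{k-1}$, and set $M_k=1$ when $M_{k-1}=1$ on at least $n$ blocks.

The upper bound is the doubling construction of Sartor et al. (2025, Appendix A.1).

**Proposition 3.3.** *Every architecture of effective depth at least $k\ge 1$ computes $M_k$ exactly with width $m^{k-1}$, using only ReLU, ReLU′ and ReLU6.*

*Proof.* Let $\mathrm{clip}(t)=\min(\max(t,0),1)$. The majority of bits $z_1,\dots,z_m$ is $\mathrm{clip}(\sum_i z_i-n+1)$, and

$$
\mathrm{clip}(t)=\tfrac16\mathrm{ReLU6}(6t)=1+\mathrm{ReLU}'(\mathrm{ReLU}(t)-1).
$$

So each stage computes one level of majorities, by the first formula if it has one layer and by the second if it has two. Any remaining layers pass the resulting bit through a ReLU. ∎

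A threshold can replace ReLU6 here, and a steep sigmoid does so with arbitrarily small error. Without the sign constraint, the identity $\mathrm{clip}(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ gives the first row of Table 1.

### 3.2 Depth theorem for one-sided activations

We first define the hard inputs, a random pair $(X,Y)$ of *height* $k$. For height zero, $(X,Y)=(1,0)$. For $k\ge1$, draw independently:

- $m$ pairs $(x_1,y_1),\dots,(x_m,y_m)$ of height $k-1$;
- a uniformly random pair $(S,C)$ of $n$-element sets with $S\cup C=[m]$.

The sets $S$ and $C$ share exactly one element, denoted by $j$. The blocks of $X$ and $Y$ are

$$
X_i=\begin{cases}x_i,&i\in S\\ \mathbf 0,&i\notin S\end{cases}
\qquad\qquad
Y_i=\begin{cases}y_i,&i\in C\\ \mathbf 1,&i\notin C.\end{cases}
$$

By induction, $M_k(X)=1$ and $M_k(Y)=0$, and $(\mathbf 1-Y,\mathbf 1-X)$ has the same law as $(X,Y)$.

Let $\varepsilon=\kappa m^{-1/5}$. Let $\mu$ be the mixture of $X$, $Y$, $\mathbf 0$ and $\mathbf 1$ in proportions $1:1:\varepsilon:\varepsilon$. We can now state the main result.

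**Theorem 3.4.** *For every $\kappa$ there is $m_0$ such that the following holds for all $k\ge1$ and all odd $m\ge\max(m_0,5^{6k})$. Let $F$ be a monotone MLP with $m^k$ inputs, effective depth less than $k$, and width at most $2^{m^{1/5}/5^k}$. Then*

$$
\mathbb E_{z\sim\mu}\,|F(z)-M_k(z)|\ \ge\ \tfrac12-\varepsilon .
$$

*In particular, this holds when $F$ has at most $2k-1$ hidden layers, all one-sided.*

The proof shows that a neuron which comes too early in the network rarely ranks $X$ above $Y$. For the induction, this must remain true after either input has been revealed.

**Definition 3.5.** A function $h:\{0,1\}^{m^k}\to\mathbb R$ is *$(\theta,\delta)$-blind* if each of the two random variables

$$
\Pr\big(h(X)>h(Y)\mid X\big),\qquad \Pr\big(h(X)>h(Y)\mid Y\big)
$$

exceeds $\theta$ with probability at most $\delta$.

**Proposition 3.6.** *Let $h$ be $(\theta,\delta)$-blind.*

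1. *If $\sigma$ is monotonic, then $\sigma\circ h$ is $(\theta,\delta)$-blind.*
2. *The dual $h^*(z)=-h(\mathbf 1-z)$ is $(\theta,\delta)$-blind.*
3. *The sum of $h$ and another $(\theta,\delta)$-blind function is $(2\theta,2\delta)$-blind.*

*Proof.* The inequality $\sigma(h(X))>\sigma(h(Y))$ implies $h(X)>h(Y)$. The second claim follows from the symmetry $(X,Y)\mapsto(\mathbf 1-Y,\mathbf 1-X)$. The third is a union bound. ∎

We use the parameters

$$
q=\lfloor n^{1/5}\rfloor,\qquad \theta=\frac1{4q},\qquad p=512\kappa^2q .
$$

Up to Proposition 3.11, $r$ and $s$ are positive integers, and we assume

$$
\log q\le r\le \frac q{\log q},\qquad s\le q^r,\qquad \delta=q^{-5r}.\tag{2}
$$

In particular, $s\le2^q$ and $2^{-5q}\le\delta$. All estimates assume that $q$ is large in terms of $\kappa$ alone.

A *readout* of a family $\mathcal G$ of functions is a function

$$
H=b+\sum_{v=1}^{s}w_v\,\sigma_v\Big(b_v+\sum_{g\in\mathcal G}W_{vg}\,g\Big),\qquad w_v,W_{vg}\ge0 .
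$$

We call it *convex* if every $\sigma_v$ is $\kappa$-convex, and *one-sided* if every $\sigma_v$ is one-sided. A constant plus a non-negative combination of members of $\mathcal G$ is a convex readout, since the identity is convex.

The first step concerns one random point and $p$ fixed points. It is the step that fails for bounded activations.

**Lemma 3.7.** *Let $|\mathcal G|\le s$. Let $Y^1,\dots,Y^p$ be fixed points, $Z$ a random point, and $\omega_1,\dots,\omega_p$ independent random variables. Suppose that for each $g\in\mathcal G$ and each $i$ there is an event $E_{g,i}$, determined by $\omega_i$ and of probability at least $1/2$, on which $g(Z)\le g(Y^i)$. Then every convex readout $H$ of $\mathcal G$ satisfies*

$$
\Pr\Big(H(Z)>\max_iH(Y^i)\Big)\le\delta .
$$

*Proof.* For a positive integer $c$, call $f$ *$c$-controlled with error $\eta$* if there are numbers $T$ and $a_1,\dots,a_p\ge0$, and random variables $\xi_i\in[0,1]$, such that

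$$
f(Y^i)\ge T-a_i\ \text{ for all } i,\qquad \Pr\Big(f(Z)\le T-\frac1c\sum_ia_i\xi_i\Big)\ge1-\eta .
$$

Here each $\xi_i$ must be determined by $\omega_i$ and have mean at least $1/2$. We follow this property through the readout.

**Inputs.** Each $g\in\mathcal G$ is $16q$-controlled with error $2^{-16q}$. To see this, let $I$ consist of the $16q$ indices with the smallest values $g(Y^i)$. Set $T=\max_{i\in I}g(Y^i)$ and $a_i=(T-g(Y^i))_+$, and let $\xi_i$ be the indicator of $E_{g,i}$. Then $a_i=0$ outside $I$. Except with probability $2^{-16q}$, some $i\in I$ has $\xi_i=1$. In that case

$$
g(Z)\le T-\max_{i\in I}a_i\xi_i\le T-\frac1{16q}\sum_ia_i\xi_i .
$$

**Sums.** Suppose the functions $f_v$ are $c$-controlled and $w_v\ge0$. Then $b+\sum_vw_vf_v$ is $c$-controlled, and the errors add. Indeed, take

$$
T=b+\sum_vw_vT_v,\qquad a_i=\sum_vw_va_{v,i},\qquad \xi_i=\frac1{a_i}\sum_vw_va_{v,i}\xi_{v,i},
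$$

with $\xi_i=1$ when $a_i=0$.

**Trimming.** Suppose $f$ is $c$-controlled and $4c\le p$. At an additional error $\exp(-c/2)$, we can arrange that fewer than $4c$ of the $a_i$ are non-zero.

Let $I$ consist of the $4c$ indices with the largest $a_i$, and let $a=\min_{i\in I}a_i$. The sum $\sum_{i\in I}\xi_i$ has mean at least $2c$. By Hoeffding's inequality, it is at least $c$ except with probability $\exp(-2c^2/(4c))=\exp(-c/2)$. When it is,

$$
\frac1c\sum_ia_i\xi_i\ge a+\frac1c\sum_{i\in I}(a_i-a)\xi_i .
$$

We may therefore replace $T$ by $T-a$ and each $a_i$ by $(a_i-a)_+$.

**Activations.** Suppose $f$ is $c$-controlled, with $a_i=0$ outside a set $I$ of size $4c$, and let $\sigma$ be $\kappa$-convex. We show that $\sigma\circ f$ is $8\kappa^2c$-controlled with the same error.

The function $\psi(t)=\sigma(T)-\sigma(T-t)$ is monotonic, and $\psi(0)=0$. By (1), $\psi(t)/t\le\kappa\,\psi(t_0)/t_0$ whenever $0<t_0\le t$. Hence, for $t\ge0$, $\xi\in[0,1]$ and $t_0>0$,

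$$
\xi\,\psi(t)\le\kappa\,\psi(\xi t),\qquad \psi(t)\le\Big(1+\frac{\kappa t}{t_0}\Big)\psi(t_0).
$$

Take $t_0=\frac1{4c}\sum_{i\in I}a_i\xi_i$. The two inequalities give

$$
\frac1{4c}\sum_{i\in I}\psi(a_i)\xi_i\le\frac{\kappa}{4c}\sum_{i\in I}\psi(a_i\xi_i)\le\kappa(1+\kappa)\psi(t_0)\le2\kappa^2\psi(t_0).
$$

This also holds if $t_0=0$, when all terms vanish. Outside the error event we have $f(Z)\le T-4t_0\le T-t_0$, so

$$
\sigma(f(Z))\le\sigma(T)-\psi(t_0)\le\sigma(T)-\frac1{8\kappa^2c}\sum_i\psi(a_i)\xi_i .
$$

Since also $\sigma(f(Y^i))\ge\sigma(T)-\psi(a_i)$, the numbers $\sigma(T)$ and $\psi(a_i)$ establish the claim.

**Readout.** Each pre-activation in $H$ is $16q$-controlled. After trimming, applying the activations and summing, $H$ is $128\kappa^2q$-controlled. Trim once more, now with $4c=p$. Some $a_i$ is then zero, so $H(Z)\le T\le H(Y^i)$ outside the error event. The total error is at most

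$$
s^22^{-16q}+s\exp(-8q)+\exp(-64\kappa^2q)\le3\cdot2^{-7q}\le\delta .\qquad ∎
$$

The second step lifts blindness from one height to the next. Consider a family $\mathcal G$ of at most $s$ monotonic functions on $\{0,1\}^{m^k}$, with $k\ge2$. We call it *blockwise blind* if, for every $g\in\mathcal G$, fixing all blocks but one to arbitrary Boolean values gives a $(\theta,\delta)$-blind function at height $k-1$.

Write $y=(y_1,\dots,y_m)$. Given $y$, the blocks $x_i$ remain independent. For disjoint sets $P,Q,O\subseteq[m]$, let $\langle x_P,y_Q,0_O\rangle$ be the point whose $i$-th block is $x_i$ on $P$, $y_i$ on $Q$, $\mathbf 0$ on $O$, and $\mathbf 1$ elsewhere. Empty parts are omitted. In this notation, $X=\langle x_S,0_{S^c}\rangle$ and $Y=\langle y_C\rangle$.

The conditioning on $X$ follows directly from Lemma 3.7.

**Lemma 3.8.** *Let $H$ be a convex readout of a blockwise blind family $\mathcal G$. Then $\Pr(H(X)>H(Y)\mid X)$ exceeds $\theta/2$ with probability at most $q^{-r}/2$.*

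*Proof.* For $i\in S$, set $X^i=\langle x_{\{i\}},0_{S^c}\rangle$ and $Y^i=\langle y_{\{i\}},0_{S^c}\rangle$. Then $X\le X^i$ for every $i\in S$, and $Y^j\le Y$. Let $I\subseteq S$ consist of the $p$ indices with the smallest values $H(Y^i)$, with ties broken by index. This set depends only on $(S,y)$. Let $B$ be the event $H(X)>\max_{i\in I}H(Y^i)$.

Given $(S,y)$, the event $E_{g,i}=\{g(X^i)\le g(Y^i)\}$ is determined by $x_i$, and it implies $g(X)\le g(Y^i)$. By blockwise blindness, except with probability $ns\delta$ over $(S,y)$, each of these events has conditional probability at least $1-\theta\ge1/2$. Lemma 3.7, applied conditionally with $Z=X$ and the indices in $I$, gives $\Pr(B)\le(ns+1)\delta$.

If $B$ fails and $j\notin I$, then $H(X)\le H(Y^j)\le H(Y)$. Given $S$ and all the pairs $(x_i,y_i)$, the index $j$ is uniform on $S$. Therefore

$$
\Pr\big(H(X)>H(Y)\mid X\big)\le\frac pn+\Pr(B\mid X).
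$$

For large $q$ we have $p/n\le\theta/4$. By Markov's inequality, $\Pr(B\mid X)>\theta/4$ has probability at most $16q(ns+1)\delta$. This is at most $q^{-r}/2$, by (2) and $n<(q+1)^5$. ∎

The conditioning on $Y$ does not follow by duality, because the dual of a convex readout uses reflected activations. To handle it, we first show that several blocks can be changed together.

**Lemma 3.9.** *Let $g$ belong to a blockwise blind family, and fix disjoint sets $Q,D\subseteq[m]$ with $|Q|\le q$. Except with probability $4q\delta$ over $y$,*

$$
\Pr\big(g\langle x_Q,y_D\rangle>g\langle y_{Q\cup D}\rangle\mid y\big)\le\tfrac12 .
$$

*Proof.* Start from $\langle y_{Q\cup D}\rangle$ and replace $y_i$ by $x_i$ for $i\in Q$, one block at a time in a fixed order. Let $A_i$ be the event that $g$ increases when block $i$ is replaced. Let $\pi_i$ be its probability given $y$ and all $x_l$ with $l\ne i$.

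During this replacement, the contents of the other blocks are independent of $(x_i,y_i)$. Blockwise blindness thus gives $\Pr(\pi_i>\theta)\le\delta$. The conditional probability in the statement is at most

$$
\sum_{i\in Q}\Pr(A_i\mid y)\le q\theta+\sum_{i\in Q}\Pr(\pi_i>\theta\mid y).
$$

Here $q\theta=1/4$, and the last sum has mean at most $q\delta$. Markov's inequality completes the proof. ∎

We also use the sunflower lemma of Erdős & Rado (1960). It states that any family of more than $r!(p-1)^r$ distinct $r$-element sets contains $p$ sets whose pairwise intersections all equal the same set $K$.

**Lemma 3.10.** *Let $H$ be a convex readout of a blockwise blind family $\mathcal G$. Then $\Pr(H(X)>H(Y)\mid Y)$ exceeds $\theta/2$ with probability at most $q^{-r}/2$.*

*Proof.* For an $n$-element set $C$ and $i\in C$, let $X_{C,i}=\langle x_{C^c\cup\{i\}},0_{C\setminus\{i\}}\rangle$, so that $X=X_{C,j}$. Given $y$, call $i$ *exposed in $C$* if

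$$
\Pr\big(H(X_{C,i})>H\langle y_C\rangle\mid y\big)>\delta .
$$

We show that a random $C$ almost never has many exposed elements.

**Small sets.** Fix a set $D$ of size $n-r$. Given $y$, call an $r$-element set $R\subseteq D^c$ *regular* if, for all $g\in\mathcal G$ and all non-empty $Q\subseteq R$,

$$
\Pr\big(g\langle x_Q,y_{(D\cup R)\setminus Q}\rangle>g\langle y_{D\cup R}\rangle\mid y\big)\le\tfrac12 .
$$

By Lemma 3.9, each $R$ fails to be regular with probability at most $2^rs\cdot4q\delta$.

Now fix $y$. Let $\mathcal F$ be the family of regular sets $R$ all of whose elements are exposed in $D\cup R$. We claim that $|\mathcal F|\le r!\,p^r$.

Otherwise, the sunflower lemma gives $R_1,\dots,R_p\in\mathcal F$ with common pairwise intersection $K$. The sets $Q_l=R_l\setminus K$ are disjoint and non-empty. Put

$$
Z=\langle x_{(D\cup K)^c},y_{D\cup K}\rangle,\qquad X^l=\langle x_{Q_l},y_{D\cup K}\rangle,\qquad Y^l=\langle y_{D\cup R_l}\rangle .
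$$

The event $g(X^l)\le g(Y^l)$ is determined by $\omega_l=(x_i)_{i\in Q_l}$, and by regularity it has probability at least $1/2$. Since $Z\le X^l$, it implies $g(Z)\le g(Y^l)$. Choose $l$ maximizing $H(Y^l)$. Lemma 3.7 gives $\Pr(H(Z)>H(Y^l)\mid y)\le\delta$.

Take any $i\in Q_l$. The point $X_{D\cup R_l,i}$ is zero on $D\cup K$, and each of its other blocks is zero or equal to that of $Z$. So $X_{D\cup R_l,i}\le Z$, and $i$ is not exposed in $D\cup R_l$. This contradicts $R_l\in\mathcal F$ and proves the claim.

Next, draw $y$ and $C$ at random, and then a uniform $r$-element subset $R\subseteq C$. Given $D=C\setminus R$, the set $R$ is independent of $y$ and uniform among $\binom{n+r-1}{r}\ge\binom nr$ sets. Hence

$$
\Pr(\text{every element of }R\text{ is exposed in }C)\le\frac{r!\,p^r}{\binom nr}+2^rs\cdot4q\delta .\tag{3}
$$

**Large sets.** Let $\tau=\lceil\theta n/4\rceil$, so that $\tau\ge q^4/16\ge r$. Let $B$ be the event that at least $\tau$ elements are exposed in $C$. Given $B$, the event in (3) has probability at least $\binom\tau r/\binom nr$. Using $r!\le r^r$, $\binom\tau r\ge(\tau/r)^r$ and $\binom nr\le(3n/r)^r$, we obtain

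$$
\Pr(B)\le\Big(\frac{r^2p}{\tau}\Big)^r+4qs\delta\Big(\frac{6n}{\tau}\Big)^r
\le\Big(\frac{8192\kappa^2}{q\log^2q}\Big)^r+4q\Big(\frac{96}{q^3}\Big)^r .
$$

For large $q$, the right side is at most $(4q)^{-r}+q^{-2r}$. Since $r\ge\log q$, this gives $\Pr(B)\le2q^{-r-2}$.

**Conclusion.** Given $(y,C)$, the index $j$ is uniform on $C$ and independent of the $x_i$. Outside $B$, it is exposed with probability less than $\theta/4$. As $Y$ is a function of $(y,C)$,

$$
\Pr\big(H(X)>H(Y)\mid Y\big)\le\frac\theta4+\delta+\Pr(B\mid Y).
$$

We have $\delta\le\theta/8$. By Markov's inequality, $\Pr(B\mid Y)>\theta/8$ has probability at most $32q\cdot2q^{-r-2}\le q^{-r}/2$. ∎

With both conditionings available, convex and concave neurons can share a layer.

**Proposition 3.11.** *Every one-sided readout of a blockwise blind family is $(\theta,q^{-r})$-blind.*

*Proof.* Write the readout as $H_1+H_2$, where $H_1$ contains the $\kappa$-convex neurons and $H_2$ the others. By Lemmas 3.8 and 3.10, $H_1$ is $(\theta/2,q^{-r}/2)$-blind. For $H_2$, use the identity

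$$
\Big(\sigma\big(b+\textstyle\sum_gW_g\,g\big)\Big)^*=\sigma'\big(-b+\textstyle\sum_gW_g\,g^*\big).
$$

It shows that $H_2^*$ is a convex readout of $\{g^*:g\in\mathcal G\}$. This family is blockwise blind, since each $g^*$ is monotonic and its restrictions are duals of restrictions of $g$. So $H_2^*$, and hence $H_2$, is $(\theta/2,q^{-r}/2)$-blind. Proposition 3.6 gives the claim for the sum. ∎

The last step treats the output. A readout of blind functions may separate $X$ from $Y$, but on average only by a small fraction of its range.

**Lemma 3.12.** *Let $F$ be a one-sided readout of at most $s$ monotonic $(\theta,\eta)$-blind functions. Then*

$$
\mathbb E\,[F(X)-F(Y)]\le(\kappa\theta+s\eta)\,\big(F(\mathbf 1)-F(\mathbf 0)\big).
$$

*Proof.* Both sides are linear in $F$ and unchanged by passing to $F^*$. It therefore suffices to treat $F=\sigma\circ h$, where $\sigma$ is $\kappa$-convex and $h=b+\sum_gW_g\,g$.

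Except with probability $s\eta$, the point $Y$ satisfies $\Pr(g(X)>g(Y)\mid Y)\le\theta$ for all $g$. For such $Y$, the bound $g(X)\le g(\mathbf 1)$ gives $\mathbb E[(g(X)-g(Y))_+\mid Y]\le\theta(g(\mathbf 1)-g(Y))$. Summing with the weights $W_g$,

$$
\mathbb E\big[(h(X)-h(Y))_+\mid Y\big]\le\theta\,\big(h(\mathbf 1)-h(Y)\big).
$$

If $h(\mathbf 1)=h(Y)$, then $F(X)\le F(Y)$. Otherwise, the first inequality in (1) gives

$$
F(X)-F(Y)\le\kappa\,\frac{(h(X)-h(Y))_+}{h(\mathbf 1)-h(Y)}\,\big(F(\mathbf 1)-F(Y)\big).
$$

In both cases, $\mathbb E[F(X)-F(Y)\mid Y]\le\kappa\theta(F(\mathbf 1)-F(\mathbf 0))$. For the exceptional $Y$, use $F(X)-F(Y)\le F(\mathbf 1)-F(\mathbf 0)$. ∎

We now combine Proposition 3.11 and Lemma 3.12, stage by stage.

*Proof of Theorem 3.4.* Appending a single identity neuron, labelled as an unrestricted layer, raises the effective depth by one. So we may assume that the effective depth is exactly $k-1$.

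**Parameters.** Set

$$
s=\big\lfloor2^{m^{1/5}/5^k}\big\rfloor,\qquad \rho=\Big\lfloor\frac{q}{5^{k-1}\log q}\Big\rfloor,\qquad r_\nu=5^{k-\nu}\rho\quad(1\le\nu\le k).
$$

We have $m^{1/5}\le2q$ and $5^k\le m^{1/6}$. For large $m$, it follows that $q/5^k\ge m^{1/30}/2\ge\log^2q$. Hence $\log q\le r_\nu\le q/\log q$, and

$$
q^{\rho-2}\ge2^{5q/5^k}q^{-3}\ge2^{2q/5^k}\ge s .
$$

So (2) holds with $r=r_\nu$ for every $\nu$. Also $m^k\le2^{\log^2m}\le s$, so the bound $s$ applies to the input layer as well.

By the *outputs* of a stage we mean the neurons of its last layer. The outputs of stage $0$ are the input coordinates. We prove the following for $\nu=1,\dots,k$:

> In every monotone MLP with the architecture of $F$, with $m^\nu$ inputs and width at most $s$, each output of stage $\nu-1$ is $(\theta,q^{-r_\nu})$-blind.

**Input layer.** At height one, $X_i>Y_i$ holds only for $i=j$. Given either $X$ or $Y$, the index $j$ is uniform on $n$ values. So each coordinate is $(1/n,0)$-blind, and $1/n\le\theta$.

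**Hidden stages.** Let $\nu\ge2$, and let $\mathcal G$ be the outputs of stage $\nu-2$. Fix all blocks but one. If $\nu=2$, each member of $\mathcal G$ becomes a coordinate or a constant, and constants are trivially blind. If $\nu>2$, the fixed inputs are absorbed into the biases of the first layer. By induction, $\mathcal G$ is blockwise blind with $\delta=q^{-r_{\nu-1}}=q^{-5r_\nu}$.

Whether stage $\nu-1$ has one layer or two, each of its outputs is a monotonic function of a one-sided readout of $\mathcal G$. By Propositions 3.11 and 3.6, it is $(\theta,q^{-r_\nu})$-blind.

**Output layer.** At most one hidden layer follows stage $k-1$, and it is one-sided. So $F$ is a one-sided readout of $(\theta,q^{-\rho})$-blind functions. Since $sq^{-\rho}\le q^{-2}\le\theta$ and $2\kappa\theta\le\varepsilon$, Lemma 3.12 gives

$$
\mathbb E\,[F(X)-F(Y)]\le\varepsilon\,\big(F(\mathbf 1)-F(\mathbf 0)\big).
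$$

The target equals $1$ at $X$ and $\mathbf 1$, and $0$ at $Y$ and $\mathbf 0$. Therefore

$$
2(1+\varepsilon)\,\mathbb E_\mu|F-M_k|\ \ge\ \mathbb E[1-F(X)]+\mathbb E[F(Y)]+\varepsilon\big(F(\mathbf 1)-1\big)-\varepsilon F(\mathbf 0)\ \ge\ 1-\varepsilon .
$$

The theorem follows, because $\frac{1-\varepsilon}{2(1+\varepsilon)}\ge\frac12-\varepsilon$. ∎

**Remark 3.13.** For fixed $k\ge2$, the least width that approximates $M_k$ within $1/3$ using $2k-1$ one-sided layers is $2^{m^{\Theta(1)}}$. For the upper bound, compute each copy of $M_2$ at the bottom of $M_k$ with three layers:

$$
h^{(1)}_i=\mathrm{ReLU}'\Big(\sum_l z_{il}-n\Big),\qquad h^{(2)}_S=\mathrm{ReLU}\Big(1+\sum_{i\in S}h^{(1)}_i\Big),\qquad M_2=1+\mathrm{ReLU}'\Big(\sum_{|S|=n}h^{(2)}_S-1\Big).
$$

Here $h^{(2)}_S$ indicates that every block in $S$ has majority one. Proposition 3.3 handles the other $k-2$ levels, and the width is at most $2^mm^{k-2}$.

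## 4 Consequences for monotonic architectures

In this section $k$ is fixed and $m$ is large. We say that a model *approximates* $M_k$ if its mean absolute error under $\mu$ is at most $1/3$. Uniform error at most $1/3$ on the Boolean cube implies this.

### 4.1 Non-positive weights and activation switches

Sartor et al. (2025) give three parametrizations that use a single activation $\sigma$. The first has non-positive weights and an even number of affine layers. The other two split an unconstrained matrix into $W^+=\max(W,0)$ and $W^-=\min(W,0)$. Their layers are the pre-activation switch $\sigma(W^+z+b)-\sigma(W^-z+b)$ and the post-activation switch $W^+\sigma(z)+W^-\sigma(-z)+b$.

**Corollary 4.1.** *Let $\sigma$ be one-sided. In each of the three parametrizations, a network with at most $2k-1$ activation layers needs width $2^{\Omega(m^{1/5})}$ to approximate $M_k$.*

*Proof.* In the first case, negate the pre-activations and outputs of the odd hidden layers. The weights become non-negative, and the activations alternate between $\sigma'$ and $\sigma$ (Sartor et al., 2025, Section 3.3). The two switches equal, respectively,

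$$
\sigma(W^+z+b)+\sigma'(|W^-|z-b),\qquad W^+\sigma(z)+|W^-|\,\sigma'(z)+b .
$$

Each is one one-sided layer of twice the width, between affine maps with non-negative weights. Theorem 3.4 applies in all three cases. ∎

Skip connections with non-negative weights do not help either. They can be replaced by chains of identity neurons, which are one-sided. The resulting width is at most the number of inputs plus the number of original neurons.

The case $k=2$ concerns the universal architecture with three hidden layers.

**Corollary 4.2.** *Let $d=m^2$. A monotone threshold network with two hidden layers and $\sqrt d+1$ neurons computes $M_2$. Any monotone MLP with three one-sided hidden layers that approximates it has width greater than $2^{d^{1/10}/25}$.*

*Proof.* Use one threshold for each block and one for the top majority. The lower bound is Theorem 3.4. ∎

### 4.2 Reintroducing bounded activations

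**Corollary 4.3.** *Consider architectures with $L$ hidden layers, of which $u$ are unrestricted. If $L+u\ge2k$, some placement of these $u$ layers computes $M_k$ exactly with width $m^{k-1}$. If $L+u<2k$, every placement needs width greater than $2^{m^{1/5}/5^k}$ to approximate $M_k$.*

*Proof.* At most $u$ stages consist of a single layer, so the effective depth is at most $\lfloor(L+u)/2\rfloor$. Placing the unrestricted layers first attains this value. Apply Proposition 3.3 and Theorem 3.4. ∎

Each layer with bounded activations thus saves exactly one layer, until the depth reaches $k$. For ReLU, the third activation of Runje & Shankaranarayana (2023) is a clipped linear function. Although it is not needed for universality, it halves the depth needed here.

For classification, a threshold on the output counts as one unrestricted layer. Classifying by $M_k$ with polynomial width therefore takes exactly $2k-2$ hidden rectifier layers, compared with $k-1$ hidden threshold layers.

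## 5 Conclusions and future works

In this work, we determined the cost in depth of removing bounded activations from weight-constrained MLPs. The construction that spends two rectifier layers on each threshold layer is optimal below exponential width. This remains true if the saturation side is learned, if each neuron has its own convex or concave activation, or if non-negative skip connections are added.

Our bounds are asymptotic, and the constants are large and not optimized. They concern representation, so they do not conflict with the training advantages reported for rectifiers on small benchmarks. They also do not cover methods that enforce monotonicity without a sign structure on the weights.

Three questions remain open. The exponent of $m$ in the width bound lies between $1/5$ and $1$, and we do not know its value. Theorem 3.4 allows $k$ to grow up to order $\sqrt{\log d}$, and the factor of two may or may not persist at larger depths. Finally, $\mu$ is concentrated on inputs that lie next to the decision boundary, and we do not know whether the same separation holds under the uniform distribution.
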